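# Algebraic Activation Functions and the Existence of L₂-Stable Error-Driven Learning Algorithms for Multi-Input Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A Recurrent Neural Network (RNN) that is trained in real time has no control over its data. Its learning algorithm should therefore be stable for every input sequence. For linear adaptive filters, the Normalized Least Mean Square (N-LMS) algorithm meets this requirement. It stores a fixed number of parameters and changes them only when it makes an error. For bounded inputs, its error energy is at most a constant times the sum of the squared initial weight error and the disturbance energy. Wu, Yang and Song [1] identified the design of a comparably robust algorithm for RNN as an open topic.

Several partial answers are known. In [2], Hassibi, Sayed and Kailath extended the H∞ analysis of LMS to a local analysis of Back Propagation (BP). Hassibi and Kailath [3] then derived globally H∞-optimal training algorithms, which are infinite-dimensional. Rupp and Sayed [4] treated the perceptron, with and without output feedback, by the small gain theorem. The Robust Adaptive Gradient Descent (RAGD) of [1] trains both layers of a RNN. Its analysis counts the mismatch of one layer as a disturbance to the other, and it assumes a sign condition on the hidden layer gradient (inequality (40) of [1]). Azizan and Hassibi [5] proved a global minimax identity for nonlinear models, in which the error term need not be nonnegative. Recently, Liu, Zheng, Liu and Guo [6] obtained prediction guarantees without persistent excitation under a weak convexity condition. Doron-Arad, Mehalel and Mossel [7] studied horizon-free loss bounds for noise-free online regression with no restriction on memory. These works leave open whether some choice of gains, filters and additional parameters gives a multilayer network the guarantee of N-LMS.

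This chapter settles the question for networks with biases, a real-analytic activation function and at least two external inputs. The depth, the widths and the number of feedback delays are arbitrary. We consider all *error-driven* algorithms. These have finitely many parameters, which stay fixed when the error is zero, and finitely many stable auxiliary filters. Their update laws are analytic near one stable operating point. The answer depends only on whether the activation function is algebraic.

- **Transcendental activations**, such as tanh. Every error-driven algorithm fails to be L₂-stable, even locally and without noise, for almost every target network near the operating point. A small initial parameter error δ can produce an error energy of at least cδ, whereas stability requires O(δ²).
- **Algebraic activations.** At almost every stable operating point there is an error-driven algorithm that is locally L₂-stable for all nearby targets.
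- **Rational activations.** One such algorithm is L₂-stable over any prescribed compact sets of weights, inputs and outputs, with arbitrary disturbances.

The first statement is the main result. It concerns the whole class of algorithms, whatever the number of parameters and whether or not the update is a gradient.

The idea is as follows. With two inputs, the learner and the target agree along a curve in the input plane. Near this curve the input can produce small errors of either sign. Stability then forces a nontrivial linear combination of the components of the update direction to vanish on the curve. As the target varies, all these curves must be cut out by functions from one finite-dimensional space, and this forces the activation to be algebraic. In a recurrent network the argument has to be made with pairs of consecutive inputs.

Section 2 introduces the network, the class of algorithms and an implicit N-LMS algorithm. Section 3 contains the stability analysis, first for algebraic and then for transcendental activations. Section 4 gives examples, and Section 5 concludes.

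## 2. Error-driven learning algorithms

The target is a RNN with input $u(k)\in\mathbb R^q$, a scalar output and $n\ge0$ feedback delays,

$$y(k)=f_\theta(x(k)),\qquad x(k)=[u(k),y(k-1),\dots,y(k-n)],\tag{1}$$

$$f_\theta(x)=v_0+V\Phi\big(c_L+W_L\Phi(\cdots\Phi(c_1+W_1x))\big).\tag{2}$$

There are $L\ge1$ nonempty hidden layers. The map $\Phi$ applies a nonconstant real-analytic function $\phi:\mathbb R\to\mathbb R$ to each entry. We call $\phi$ *algebraic* if $H(t,\phi(t))\equiv0$ for some nonzero polynomial $H$, and *transcendental* otherwise.

The vector $\theta=(v_0,\omega)$ collects all weights and biases, and we write $f_\theta=v_0+F_\omega$. For scalar $y$, we abbreviate $f_\theta(u,y,\dots,y)$ to $f_\theta(u,y)$, and likewise for $F_\omega$. The learner sees $u(k)$, outputs $\hat y(k)$, and then receives $d(k)=y(k)+\varepsilon(k)$. Its error is $e(k)=d(k)-\hat y(k)$.

An *operating point* is a triple $(\theta_0,u_0,y_0)$ with $y_0=f_{\theta_0}(u_0,y_0)$ at which the linearization of (1) is exponentially stable. For nearby $(\theta,u)$, the equation $y=f_\theta(u,y)$ has a locally unique analytic solution $Y_\theta(u)$.

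Consider an algorithm with parameters $s\in\mathbb R^D$ and filter states $r\in\mathbb R^{D'}$,

$$\begin{cases}\hat y(k)=p(s(k),r(k),u(k)),\\ s(k+1)=s(k)+e(k)\,b(s(k),r(k),u(k),e(k)),\\ r(k+1)=R(s(k),r(k),u(k),e(k)).\end{cases}\tag{3}$$

We call it *error-driven* at the operating point if there are $s_0,r_0$ with the following three properties.

**(a) Regularity.** The maps $p,b,R$ are real-analytic near $(s_0,r_0,u_0,0)$.

**(b) Stable filters.** We have $R(s_0,r_0,u_0,0)=r_0$, and $\partial R/\partial r$ has spectral radius less than one there.

By (b), the equation $r=R(s,r,u,0)$ has a locally unique analytic solution $\bar r(s,u)$. The joint state of learner and target is $\chi(k)=(s(k),r(k),y(k-1),\dots,y(k-n))$. Its *rest states* are

$$\bar\chi(s,\bar u)=\big(s,\ \bar r(s,\bar u),\ Y_\theta(\bar u),\dots,Y_\theta(\bar u)\big).$$

These are the states reached when the input is held at $\bar u$ before training begins.

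**(c) Representation.** There is a $C^1$ map $\iota$ with $\iota(\theta_0)=s_0$ such that noise-free runs from $\bar\chi(\iota(\theta),\bar u)$ have $e\equiv0$, whenever $\theta$ is near $\theta_0$ and $\bar u$ and all $u(k)$ are near $u_0$.

**Remark 1** *Online BP has this form, with $s$ the weight estimate, $r$ the delay line and $\iota$ the identity. So do constant-rate Real Time Recurrent Learning (RTRL), truncated BP through time and their normalized versions, with sensitivities and normalization factors included in $r$. Momentum updates $m^+=\alpha m+eg$, $\hat\theta^+=\hat\theta+m^+$ with $0\le\alpha<1$ are included by taking $s=\hat\theta+\alpha m/(1-\alpha)$. Since (a) is local, projections, dead zones and switching rules such as those of RAGD are allowed when the operating point lies off their switching surfaces. The learner need not have the architecture of the target. The class does not cover growing memory, replay of old samples, or least squares recursions without forgetting.*

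The positive results use the following *implicit N-LMS algorithm*. Let $\psi(x,y)$ be a vector of monomials that includes the constant 1, let $K$ be a compact convex set, and let $I,J$ be compact intervals. Put

$$\begin{cases}\hat x(k)=[u(k),\Pi_Jd(k-1),\dots,\Pi_Jd(k-n)],\\ \hat y(k)=\text{the root in }I\text{ of }\ s(k)\cdot\psi(\hat x(k),\,\cdot\,)=0,\\ s(k+1)=\Pi_K\big[s(k)+e(k)\psi(k)/\|\psi(k)\|^2\big],\end{cases}\tag{4}$$

where $\psi(k)=\psi(\hat x(k),\hat y(k))$ and $\Pi$ denotes Euclidean projection. The delay line may be initialized anywhere in $J^n$. Thus the algorithm estimates a polynomial equation satisfied by the network. Clearing denominators or eliminating variables to obtain a linear regression is a classical device in identification [8], [9], and a lifting of networks with quadratic activation appears in [6].

## 3. Robust stability analysis

### 3.1 Preliminaries

Given an error-driven algorithm, define

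$$\begin{aligned}Q(s,u,u')&=p(s,\bar r(s,u),u'),\qquad P(s,u)=Q(s,u,u),\\ \bar b(s,u,u',e)&=b(s,\bar r(s,u),u',e).\end{aligned}\tag{5}$$

These are the prediction and the update direction when the input jumps from a held value $u$ to $u'$. Fix small open balls $\Theta_0,S_0,U_0$ around $\theta_0,s_0,u_0$, with $\iota(\Theta_0)\subset S_0$. We take them so small that both stability conditions and (c) hold on them, and that the maps (5) are analytic on a neighborhood of their closures for small $e$.

For $\theta\in\Theta_0$ write $s^*=\iota(\theta)$. For small $\eta>0$, call a noise-free run *admissible* if its inputs stay at distance less than $\eta$ from $u_0$ and its states stay at distance less than $\eta$ from $\bar\chi(s^*,u_0)$. Let

$$\mathcal E_\theta(\delta,\eta)=\sup\sum_{k=0}^Ne(k)^2,\tag{6}$$

where the supremum is over all $N$ and all admissible runs that start from a rest state $\bar\chi(s,\bar u)$ with $\|s-s^*\|\le\delta$ and $\|\bar u-u_0\|<\eta$.

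**Definition** *The algorithm is locally L₂-stable at $\theta\in\Theta_0$ if $\mathcal E_\theta(\delta,\eta)=O(\delta^2)$ as $\delta\to0$, for some $\eta>0$.*

This is the local, noise-free part of the finite-gain bound of N-LMS. We use three standard facts.

i) The zero set of a nonzero analytic function on a connected open set is Lebesgue null. A smooth map between Euclidean spaces of equal dimension sends null sets to null sets. We apply this in particular to $(\omega,y)\mapsto\theta=(y-F_\omega(u_0,y),\omega)$. It shows that a property of almost every pair $(\omega,y)$ holds, for almost every $\theta$, at all solutions of $y=f_\theta(u_0,y)$.

ii) Sums, products and compositions of everywhere-defined analytic algebraic functions are analytic and algebraic. These are the Nash functions [10, Chapter 8].

iii) Let $\mathbf c$ be the Banach space of convergent sequences with the supremum norm. Consider a smooth recursion near an equilibrium whose linearization is exponentially stable. Its solution has entries in $\mathbf c$ and depends smoothly on the initial state and on forcing sequences in $\mathbf c$. This follows from the implicit function theorem, because the linearized recursion is invertible on $\mathbf c$.

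### 3.2 Analysis of RNN with algebraic activation

We begin with an energy estimate of the type used in [2] and [4].

**Lemma 1** *Let $\mathcal X=U\times J^n$ with $U$ compact. Suppose that $s\cdot\psi(x,\cdot)$ has exactly one root in $I$ for all $s\in K$ and $x\in\mathcal X$. Suppose also that some $s^*\in K$ satisfies*

$$s^*\cdot\psi(x,y)=\lambda(x,y)\,(f_\theta(x)-y),\qquad1\le\lambda\le\kappa\quad\text{on }\mathcal X\times I.\tag{7}$$

*If $s(0)\in K$ and $x(k)\in\mathcal X$ for $0\le k\le N$, then (4) satisfies*

$$\sum_{k=0}^Ne(k)^2\le C\Big(\|s(0)-s^*\|^2+\|\hat x(0)-x(0)\|^2+\sum_{k=0}^N\varepsilon(k)^2\Big).\tag{8}$$

*The constant $C$ depends only on $n$, $\kappa$, $\max_{\mathcal X\times I}\|\psi\|$ and the Lipschitz constant of $f_\theta$ on $\mathcal X$. If $\varepsilon\equiv0$ and $\hat x(0)=x(0)$, then $\|s(k)-s^*\|$ is nonincreasing.*

**Proof:** Put $\tilde s=s-s^*$, $e_a=f_\theta(\hat x)-\hat y$ and $\nu=d-f_\theta(\hat x)$, so that $e=e_a+\nu$. By (4) and (7), $\tilde s(k)\cdot\psi(k)=-\lambda e_a$. The projection does not increase the distance to $s^*$, and $\lambda\ge1$. Hence

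$$\|\tilde s(k+1)\|^2-\|\tilde s(k)\|^2\le\frac{e^2-2\lambda ee_a}{\|\psi(k)\|^2}\le\frac{\lambda(\nu^2-e_a^2)}{\|\psi(k)\|^2}.\tag{9}$$

Since $\|\psi\|\ge1$, summation gives

$$\sum e_a^2\le\max\|\psi\|^2\Big(\|\tilde s(0)\|^2+\kappa\sum\nu^2\Big).$$

Moreover $\nu=\varepsilon+f_\theta(x)-f_\theta(\hat x)$. Because $\Pi_J$ is nonexpansive and each sample stays in the delay line for $n$ steps,

$$\sum\|\hat x(k)-x(k)\|^2\le n\Big(\|\hat x(0)-x(0)\|^2+\sum\varepsilon(k)^2\Big).$$

These estimates give (8). Under the last hypothesis $\nu\equiv0$, and (9) gives the monotonicity. ■

**Theorem 1** *Let $\phi$ be rational without real poles. Let $\Theta$ and $U$ be compact sets of weights and inputs, and let $J$ be a compact interval. There are $\psi,K,I$, a polynomial map $\iota$ with $\iota(\Theta)\subset K$, and a constant $C$ with the following property. The conclusions of Lemma 1 hold with $s^*=\iota(\theta)$ for every $\theta\in\Theta$, every $s(0)\in K$, every disturbance and every run with $x(k)\in U\times J^n$. The algorithm is error-driven at each operating point in the interior of $\Theta\times U\times J$.*

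**Proof:** Write $\phi$ as a quotient of polynomials with a positive denominator. Clearing denominators layer by layer gives $f_\theta(x)=A_\theta(x)/B_\theta(x)$, where $A$ and $B$ are polynomials in $(\theta,x)$ and $B>0$ everywhere. Rescale so that $B_\theta\ge1$ on $\mathcal X$ for all $\theta\in\Theta$.

Let $\psi$ list the monomials $x^\alpha$ and $yx^\alpha$, with $|\alpha|$ up to the larger of the degrees of $A$ and $B$ in $x$. Write $s\cdot\psi=A^s(x)-yB^s(x)$, and let $\iota(\theta)$ be the coefficient vector of $A_\theta-yB_\theta$. Choose $M>\max_\Theta\|\iota\|$ and put

$$K=\{s:\ \|s\|\le M,\ \ B^s\ge\tfrac12\text{ on }\mathcal X\}.$$

This set is compact and convex, and its interior contains $\iota(\Theta)$. The unique root $A^s/B^s$ is bounded on $K\times\mathcal X$. Choose $I$ to contain its range in the interior. Then (7) holds with $\lambda=B_\theta$, and Lemma 1 applies uniformly in $\theta\in\Theta$.

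Let $r$ be the delay line. Near an interior operating point both projections are inactive, which gives (a). For $s=\iota(\theta)$ and $e=0$, the delay line obeys the recursion (1) itself. This gives (b) and (c). ■

**Theorem 2** *Let $\phi$ be algebraic and fix $u_0$. For almost every $\theta_0$, each operating point $(\theta_0,u_0,y_0)$ admits an error-driven algorithm that is locally L₂-stable at all $\theta$ near $\theta_0$.*

**Proof:** Write $F_\omega(x)=G(\omega',\zeta)$, where $\zeta=c_1+W_1x$ and $\omega'$ contains the remaining weights. By fact ii), there is a nonzero polynomial $H(\omega',\zeta,y)$ with $H(\omega',\zeta,G)\equiv0$. Choose it of least degree in $y$. Then $\partial_yH(\omega',\zeta,G)$ is not identically zero. Since $c_1$ is free, fact i) shows that it is nonzero at the operating points of almost every $\theta_0$.

Let $\psi$ list all monomials in $(x,y)$ of degree at most $\deg H$. Let $\iota(\theta)$ be the coefficient vector of $H(\omega',c_1+W_1x,y-v_0)$. Scale $H$ so that the $y$-derivative equals $-2$ at the operating point.

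Choose a small interval $I$ around $y_0$. Then choose a small box $\mathcal X$ around the operating regressor and a small closed ball $K$ around $\iota(\theta_0)$, so that

- $-3\le\partial_y(s\cdot\psi)\le-1$ on $K\times\mathcal X\times I$;
- $s\cdot\psi$ has opposite signs at the two ends of $I$;
- $f_\theta(\mathcal X)\subset I$ for $\theta$ near $\theta_0$.

The root in (4) is then unique and analytic. The mean value theorem gives (7) with $\kappa=3$. Properties (a)–(c) follow as in Theorem 1. A start from rest has $\|\hat x(0)-x(0)\|=\|\bar r(s,\bar u)-\bar r(s^*,\bar u)\|=O(\delta)$, so (8) gives local L₂ stability. ■

### 3.3 Agreement curves of RNN with transcendental activation

In Sections 3.3–3.5 we assume that $q\ge2$ and that $\phi$ is transcendental. A linear change of the first-layer biases lets us take $u_0=0$. We hold all inputs but two at zero, write $u=(u^1,u^2)$, and regard $U_0$ as a disc in this plane.

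For an analytic function $\Gamma(u)$, define the vector field

$$\mathcal D_\Gamma=(\partial_2\Gamma)\,\partial_1-(\partial_1\Gamma)\,\partial_2.$$

It is tangent to every regular arc on which $\Gamma$ is constant. Hence, if $h$ vanishes on such an arc, so does $\mathcal D_\Gamma^kh$ for every $k\ge0$. We say that $\Gamma$ *detects* a space $\mathcal H$ of analytic germs at $\bar u$ if

$$h\in\mathcal H,\quad\mathcal D_\Gamma^kh(\bar u)=0\ \text{ for all }k\ge0\quad\Longrightarrow\quad h=0.$$

The next lemma is the only place where transcendence is used. Its proof is a degeneration to initial monomials, as in Gröbner basis theory [11, Chapter 15].

**Lemma 2** *Let $P,Q$ be analytic germs at $\bar u\in\mathbb R^2$ with $\nabla Q(\bar u)\ne0$. Let $\mathcal H$ be a finite-dimensional space of analytic germs at $\bar u$. Then*

$$\Gamma_\omega(u)=F_\omega(u,P(u))-Q(u)$$

*detects $\mathcal H$ for almost every $\omega$.*

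**Proof:** Let $h_1,\dots,h_m$ be a basis of $\mathcal H$. Detection means that some $m\times m$ minor of the matrix $[\mathcal D_\Gamma^kh_l(\bar u)]_{k,l}$ is nonzero. Each minor is a polynomial in finitely many derivatives of $\Gamma$ at $\bar u$. For $\Gamma=\Gamma_\omega$, it is therefore analytic in $\omega$ on the whole weight space. By fact i), it suffices to find one $\omega$ for which detection holds.

Choose an affine function $X(u)$ vanishing at $\bar u$ such that $X$ and $Z=Q(u)-Q(\bar u)$ are local coordinates. Give the monomial $X^iZ^j$ the order $i+\sqrt2j$. Distinct monomials have distinct orders, and only finitely many lie below any bound. After Gaussian elimination we may assume

$$h_l=X^{i_l}Z^{j_l}+\text{terms of higher order},$$

with the pairs $(i_l,j_l)$ distinct. Put $g(\zeta)=\phi(\zeta)-\phi(0)$, and for $\epsilon>0$ consider

$$\Gamma=\epsilon^{\sqrt2}g(X/\epsilon)-Z.\tag{10}$$

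Its gradient does not vanish. Its level curve through $\bar u$ is $(X,Z)=(\epsilon\zeta,\epsilon^{\sqrt2}g(\zeta))$. As $\epsilon\to0$,

$$\epsilon^{-(i_l+\sqrt2j_l)}\,h_l\big(\epsilon\zeta,\epsilon^{\sqrt2}g(\zeta)\big)\ \longrightarrow\ \zeta^{i_l}g(\zeta)^{j_l}$$

uniformly for $|\zeta|\le1$. The limits are linearly independent, since a linear relation would make $\phi$ algebraic. Hence, for a small fixed $\epsilon$, the restrictions of the $h_l$ to the curve are linearly independent analytic functions. The numbers $\mathcal D_\Gamma^kh_l(\bar u)$ are their derivatives in a regular parametrization of the curve. So (10) detects $\mathcal H$.

Now set the feedback weights to zero and keep one neuron in each layer. If $L=1$, then (10) is some $\Gamma_\omega$ up to an additive constant. If $L>1$, choose $c$ with $\phi'(c)\ne0$ and pass the signal through each later layer by

$$\zeta\mapsto\frac{\phi(c+\alpha\zeta)-\phi(c)}{\alpha\phi'(c)}.$$

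As $\alpha\to0$, this map tends to the identity together with all derivatives, uniformly on compact sets. A minor that is nonzero for (10) is therefore nonzero for some $\Gamma_\omega$. ■

The update direction of a recurrent learner depends on earlier inputs as well as on the current one. We therefore need a version of Lemma 2 for pairs of inputs.

**Lemma 3** *Let $P$ be analytic on $U_0$ and $Q$ analytic on $U_0\times U_0$. Let $\mathcal H$ be a finite-dimensional space of analytic functions on $U_0\times U_0$. Then almost every $\theta$ has the following property.*

*Let $T$ be an open interval. Let $z(\tau)$ and $z'(\tau,\tau')$, for $\tau,\tau'\in T$, be analytic maps into $U_0$ whose second coordinates are $\tau$ and $\tau'$ respectively. Suppose that $z'(\tau,\tau)=z(\tau)$, that $\nabla P(z)\ne0$ and $\nabla_{u'}Q(z,z)\ne0$, and that*

$$f_\theta(z,P(z))=P(z),\qquad f_\theta(z',P(z))=Q(z,z').\tag{11}$$

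*Then the only $h\in\mathcal H$ with $h(z(\tau),z'(\tau,\tau'))\equiv0$ is $h=0$.*

**Proof:** Let $U_1$ be the open set of $\bar u$ with $\nabla P(\bar u)\ne0$ and $\nabla_{u'}Q(\bar u,\bar u)\ne0$. For $\bar u\in U_1$, call the pair $(\bar u,\omega)$ *good* if both of the following hold at $\bar u$.

1. The function $u\mapsto F_\omega(u,P(u))-P(u)$ detects $\{h(\cdot,u'):h\in\mathcal H\}$, for every $u'\in U_0$ with rational coordinates.
2. The function $u'\mapsto F_\omega(u',P(\bar u))-Q(\bar u,u')$ detects $\{h(\bar u,\cdot):h\in\mathcal H\}$.

These are countably many equalities between ranks of matrices with continuous entries, so the good pairs form a Borel set. By Lemma 2, for each $\bar u$ the pair is good for almost every $\omega$.

Fix a rational value of the second coordinate $\bar u^2$. By Fubini's theorem, the pairs that are not good form a null set in the variables $(\bar u^1,\omega)$. By fact i), the image of this set under

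$$(\bar u^1,\omega)\mapsto\theta=\big(P(\bar u)-F_\omega(\bar u,P(\bar u)),\ \omega\big)$$

is null. Discard these countably many null sets of $\theta$.

Let $\theta=(v_0,\omega)$ be one of the remaining weights, and let $z,z',h$ be as in the statement. The first equation in (11) shows that $(z(\tau),\omega)$ is good for every rational $\tau\in T$. For such $\tau$, the function in condition 2 is constant on the arc $\tau'\mapsto z'(\tau,\tau')$. This arc passes through $z(\tau)$, and $h(z(\tau),\cdot)$ vanishes on it. Hence $h(z(\tau),\cdot)\equiv0$. By continuity, the same holds for all $\tau\in T$.

Thus each $h(\cdot,u')$ vanishes on the arc $z$, where the function in condition 1 is constant. Applying condition 1 at one good point gives $h(\cdot,u')\equiv0$ for every rational $u'$. Therefore $h=0$. ■

Now fix an error-driven algorithm. Apply Lemma 3 for each $s\in S_0$ with rational coordinates, using $P(s,\cdot)$, $Q(s,\cdot,\cdot)$ and the space spanned by the components of $\bar b(s,\cdot,\cdot,0)$. Call $\theta\in\Theta_0$ *generic* if it avoids all the resulting null sets and satisfies

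$$\nabla_uf_\theta(x_0)\ne0,\qquad x_0=[0,Y_\theta(0),\dots,Y_\theta(0)].\tag{12}$$

Since $\phi$ is nonconstant, fact i) shows that almost every $\theta\in\Theta_0$ is generic.

### 3.4 Input sequences that produce a single error

Fix a generic $\theta$ and a small $\eta>0$. We show that the input can produce one prescribed error and then cancel the whole recurrent transient that follows.

**Lemma 4** *There are $w_0\in\mathbb R^D$, numbers $0<\rho<\|w_0\|$ and $t_0>0$, an open interval $T\ni0$, and maps $z(s,\tau)$ and $z'(s,\tau,\tau',e)$ into $U_0$ with the following properties. Write*

$$\mathcal C=\{s^*+tw:\ 0<t<t_0,\ \|w-w_0\|<\rho\}\subset S_0.$$

*i) The maps $z(s^*+tw,\tau)$ and $z'(s^*+tw,\tau,\tau',t\hat e)$ extend analytically to $|t|<t_0$, $\|w-w_0\|<\rho$, $|\hat e|<\rho$ and $\tau,\tau'\in T$.*

*ii) For each $s\in\mathcal C$, the maps $z(s,\cdot)$ and $z'(s,\cdot,\cdot,0)$ satisfy the hypotheses of Lemma 3 for $P(s,\cdot)$ and $Q(s,\cdot,\cdot)$.*

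*iii) Let $s\in\mathcal C$ and $\tau,\tau'\in T$, and let $|e|$ be sufficiently small, locally uniformly in $s$. There is an admissible run from $\bar\chi(s,z(s,\tau))$ with error sequence $(e,0,0,\dots)$. It converges to $\bar\chi(s^+,z(s^+,\tau'))$, where*

$$s^+=s+e\,\beta(s,\tau,\tau',e),\qquad\beta(s,\tau,\tau',e)=\bar b\big(s,z(s,\tau),z'(s,\tau,\tau',e),e\big).\tag{13}$$

*Both rest states and their held inputs lie in the $\eta$-neighborhoods of Section 3.1.*

**Proof:** By (12), some first-layer neuron, with bias $c$, has $\mu=\partial f_\theta/\partial c\ne0$ at $x_0$. Let a dot denote differentiation with respect to the weight from $u^1$ to this neuron. Then

$$\dot f_\theta(x)=u^1\,\frac{\partial f_\theta}{\partial c}(x).$$

Put $w_0=\dot\iota(\theta)$. Let $a_j(x)$ be the derivative of $f_\theta$ with respect to its $j$th delayed output, and let $a_j=a_j(x_0)$. Stability of the target gives $1-\sum a_j\ne0$.

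*The held input.* Property (c) gives

$$P(s^*,u)=Y_\theta(u),\qquad Q(s^*,u,u')=f_\theta(u',Y_\theta(u)).\tag{14}$$

Hence $[Y_\theta(\bar u)-P(s^*+tw,\bar u)]/t$ extends analytically to $t=0$. At $t=0$ and $w=w_0$ it equals $-\dot Y_\theta(\bar u)$. This function vanishes at $\bar u=0$, and its $\bar u^1$-derivative there is $-\mu/(1-\sum a_j)\ne0$. In particular, $w_0\ne0$.

The implicit function theorem gives an analytic solution $\bar u=z$ with prescribed second coordinate $\tau$. It is unique in a fixed box around zero. For $t>0$ it solves

$$Y_\theta(z)=P(s,z),\qquad s=s^*+tw,\tag{15}$$

so by uniqueness it depends only on $(s,\tau)$.

*The transient.* Start from $\bar\chi(s,\bar u)$ and apply an input sequence $\mathbf u=(\mathbf u^1,\mathbf u^2)\in\mathbf c\times\mathbf c$. Feed the prescribed sequence $(e,0,0,\dots)$ into the update equations of (3) in place of the true error. Define the residual

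$$\mathcal R(s,e,\bar u,\mathbf u)=(y(k)-\hat y(k))_{k\ge0}-(e,0,0,\dots).$$

If $\mathcal R=0$, this is a true noise-free run. By fact iii), $\mathcal R$ is a smooth map into $\mathbf c$. By (c), it vanishes when $s=s^*$ and $e=0$. Therefore

$$\mathcal G(t,w,\hat e,\bar u,\mathbf u)=t^{-1}\mathcal R(s^*+tw,t\hat e,\bar u,\mathbf u)$$

extends smoothly to $t=0$. Differentiating (c) gives $\mathcal G(0,w_0,0,0,\mathbf u)=-\dot y$, where

$$\dot y(k)=\sum_{j=1}^na_j(x(k))\,\dot y(k-j)+u^1(k)\,\frac{\partial f_\theta}{\partial c}(x(k)),$$

with zero initial values. Thus $\dot y=0$ at $\mathbf u=0$. Its derivative there with respect to $\mathbf u^1$ is the stable linear filter

$$\upsilon(k)=\sum_ja_j\upsilon(k-j)+\mu u^1(k).$$

This filter is invertible on $\mathbf c$, because $\mu\ne0$.

Substitute $\bar u=z$ and $\mathbf u^2\equiv\tau'$. The implicit function theorem in $\mathbf c$ then solves $\mathcal G=0$ for $\mathbf u^1$, for all $(t,w,\hat e,\tau,\tau')$ near $(0,w_0,0,0,0)$. The solution tends to zero at this point.

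Put $z'=u(0)$. The component $k=0$ of $\mathcal G=0$ reads

$$t^{-1}\big[f_\theta(z',Y_\theta(z))-Q(s^*+tw,z,z')\big]=\hat e.\tag{16}$$

By (14), this equation is analytic at $t=0$. Its derivative in the first coordinate of $z'$ is $-\mu$ at the base point. So $z'$ is analytic and locally unique, and for $t>0$ it depends only on $(s,\tau,\tau',e)$. This proves i).

When $e=0$ and $\tau'=\tau$, the point $z$ solves (16) by (15). Hence $z'(s,\tau,\tau,0)=z(s,\tau)$. Equations (15) and (16) give (11). After the neighborhoods are shrunk, (12) and (14) give the two gradient conditions. This proves ii).

Shrink the neighborhoods further, so that all inputs lie in a compact subset of the uniqueness box for (15), and all inputs and states stay within $\eta/2$ of their base values. The parameter equals $s^+$ for $k\ge1$, and $s^+\in\mathcal C$ for small $e$. The input converges to a point $u_\infty$ with second coordinate $\tau'$, and the state converges to $\bar\chi(s^+,u_\infty)$. The limiting error is zero, so $Y_\theta(u_\infty)=P(s^+,u_\infty)$. By uniqueness, $u_\infty=z(s^+,\tau')$. This proves iii). ■

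Let

$$\mathcal B(s)=\operatorname{span}\{\bar b(s,u,u',0):\ u,u'\in U_0\}.$$

The next lemma shows that, on a smaller cone, this whole space is spanned by the update directions at inputs where the error vanishes.

**Lemma 5** *There are $w_1\ne0$ and $\rho_1,t_1>0$ such that*

$$\mathcal C_1=\{s^*+tw:\ 0<t<t_1,\ \|w-w_1\|\le\rho_1\}\subset\mathcal C,$$

*and for every $s\in\mathcal C_1$ the vectors $\beta(s,\tau,\tau',0)$, with $\tau,\tau'\in T$, span $\mathcal B(s)$.*

**Proof:** Let $m=\max_{s\in\mathcal C}\dim\mathcal B(s)$. The case $m=0$ is immediate. Otherwise the maximum is attained on a nonempty open set, which contains a point $s'$ with rational coordinates.

Suppose that $\xi$ is orthogonal to all $\beta(s',\tau,\tau',0)$. By genericity and Lemma 3, the function $\xi\cdot\bar b(s',\cdot,\cdot,0)$ is identically zero. Hence these vectors span $\mathcal B(s')$. Choose $m$ pairs $(\tau_l,\tau_l')$ and an $m\times m$ minor of the matrix with columns $\beta(s,\tau_l,\tau'_l,0)$ that is nonzero at $s'$.

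By Lemma 4 i), the value of this minor at $s=s^*+tw$ is a nonzero analytic function of $(t,w)$ on $|t|<t_0$, $\|w-w_0\|<\rho$. Write it as $t^j\Delta(t,w)$, with $\Delta$ analytic and $\Delta(0,\cdot)\not\equiv0$. Choose $w_1$ with $\Delta(0,w_1)\ne0$. For small $\rho_1$ and $t_1$, the minor has no zero on $\mathcal C_1$. There the $m$ columns are independent members of $\mathcal B(s)$, a space of dimension at most $m$. ■

### 3.5 Analysis of RNN with transcendental activation

**Theorem 3** *Let $q\ge2$, let $\phi$ be transcendental, and let (3) be any algorithm that is error-driven at an operating point. For almost every $\theta\in\Theta_0$ and every sufficiently small $\eta>0$, there are $c,\delta_0>0$ such that*

$$\mathcal E_\theta(\delta,\eta)\ge c\,\delta\qquad\text{for }0<\delta<\delta_0.\tag{17}$$

*In particular, the algorithm is not locally L₂-stable at $\theta$.*

**Proof:** Let $\theta$ be generic. For a state $\chi$ in the $\eta$-neighborhood, let $\mathcal V(\chi)\in[0,\infty]$ be the supremum of the error energy over finite admissible runs from $\chi$. This is an available storage in the sense of Willems [12].

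A fixed finite input sequence that is admissible from $\chi$ remains admissible from nearby states, and its error energy varies continuously. Hence $\mathcal V$ is lower semicontinuous. Concatenating runs shows that, along any admissible run,

$$\mathcal V(\chi(0))\ge\sum_{k<N}e(k)^2+\mathcal V(\chi(N)).$$

Apply this to the run of Lemma 4 iii) and let $N\to\infty$. Lower semicontinuity gives

$$\mathcal V\big(\bar\chi(s,z(s,\tau))\big)\ge e^2+\mathcal V\big(\bar\chi(s^+,z(s^+,\tau'))\big).$$

Taking $e=0$ and exchanging $\tau$ and $\tau'$ shows that the left side does not depend on $\tau$. Denote it by $\mathcal V(s)$. This function is lower semicontinuous on $\mathcal C$, and for small $e$ of either sign

$$\mathcal V(s)\ge e^2+\mathcal V\big(s+e\,\beta(s,\tau,\tau',e)\big).\tag{18}$$

Let $\Lambda\ge1$ be a bound for $\|\bar b\|$ and for its Lipschitz constant in $(s,e)$, uniformly in $u,u'\in U_0$. Put $\gamma=1/(\Lambda(\Lambda+2))$. Fix $0<t<t_1$, and set $s_t=s^*+tw_1$ and $\varrho=\rho_1t$. We claim that

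$$\mathcal V(s_t)\ge\gamma\varrho/2.\tag{19}$$

Suppose not. We use a quadratic penalization, as in proximal analysis [13]. Put $\sigma=\gamma/(2\varrho)$ and minimize $\mathcal V(s)+\sigma\|s-s_t\|^2$ over the closed ball of radius $\varrho$ around $s_t$. This ball lies in $\mathcal C_1$. On its boundary the penalty alone equals $\gamma\varrho/2$. So the minimum is finite and is attained at an interior point $\hat s$. With $\xi=-2\sigma(\hat s-s_t)$, we have $\|\xi\|\le\gamma$ and

$$\mathcal V(s)\ge\mathcal V(\hat s)+\xi\cdot(s-\hat s)-\sigma\|s-\hat s\|^2\qquad\text{for }s\text{ near }\hat s.\tag{20}$$

Combining (18) and (20) gives

$$e\,\xi\cdot\beta(\hat s,\tau,\tau',0)\le O(e^2).$$

Since $e$ may have either sign, $\xi\cdot\beta(\hat s,\tau,\tau',0)=0$ for all $\tau,\tau'$. By Lemma 5, it follows that $\xi\cdot\bar b(\hat s,u,u',0)=0$ for *all* $u,u'\in U_0$. Consequently,

$$|\xi\cdot\beta(s,\tau,\tau',e)|\le\gamma\Lambda\big(\|s-\hat s\|+|e|\big).\tag{21}$$

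This bound does not involve the derivatives of $z$ and $z'$, which may be of order $1/t$.

Now produce the error $e$, followed by the error $-e$:

$$s'=\hat s+e\,\beta(\hat s,0,0,e),\qquad s''=s'-e\,\beta(s',0,0,-e).$$

Here $t$ is fixed and $e\to0$. Since $\beta$ is smooth, $s''-\hat s=O(e^2)$. Also $\|s'-\hat s\|\le\Lambda|e|$, so (21) gives

$$|\xi\cdot(s''-\hat s)|\le\gamma\Lambda e^2+\gamma\Lambda(\Lambda+1)e^2=e^2.$$

Using (18) twice and then (20), we obtain

$$\mathcal V(\hat s)\ge2e^2+\mathcal V(s'')\ge\mathcal V(\hat s)+e^2-O(e^4).$$

This is impossible for small $e\ne0$, which proves (19).

Finally, $\mathcal E_\theta(t\|w_1\|,\eta)\ge\mathcal V(s_t)$. So (17) holds with $c=\gamma\rho_1/(2\|w_1\|)$ and $\delta_0=t_1\|w_1\|$. ■

The same construction addresses the other property sought in [1], that the parameter error never increases.

**Corollary 1** *Under the hypotheses of Theorem 3, almost every $\theta\in\Theta_0$ has the following property. If $\bar b(s^*,\cdot,\cdot,0)\not\equiv0$, there are noise-free runs that start at rest with $s(0)$ arbitrarily close to $s^*$ and have $\|s(1)-s^*\|>\|s(0)-s^*\|$.*

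**Proof:** Let $\theta$ be generic and suppose that there are no such runs. Using both signs of $e$ in (13) gives $(s-s^*)\cdot\beta(s,\tau,\tau',0)=0$ for all $s\in\mathcal C_1$ near $s^*$. By Lemma 5, $w\cdot\bar b(s^*+tw,u,u',0)=0$ for all small $t>0$ and all $w$ in a ball. Letting $t\to0$ gives $\bar b(s^*,\cdot,\cdot,0)\equiv0$. ■

We now return to a general activation function and combine the two parts of the analysis.

**Theorem 4** *Fix an architecture (1)–(2) with $q\ge2$ and a nonconstant real-analytic activation $\phi$. The following are equivalent.*

*i) At some operating point, some error-driven algorithm is locally L₂-stable for a set of targets that is not Lebesgue null.*

*ii) The function $\phi$ is algebraic.*

*If $\phi$ extends to a meromorphic function on $\mathbb C$, both are equivalent to $\phi$ being rational, and in that case the global bound of Theorem 1 holds.*

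**Proof:** Theorem 3 shows that i) implies ii). Networks with zero feedback weights have an operating point, and so do all nearby networks. Hence Theorem 2 shows that ii) implies i). An algebraic function that is meromorphic on $\mathbb C$ has finitely many poles and grows at most polynomially, so it is rational. ■

**Remark 2** *The exceptional null set cannot be removed. An algorithm that applies N-LMS to the output layer of a feedforward network, with the hidden layer fixed, is stable for targets that share this hidden layer, provided the hidden parameters are not perturbed. More generally, results for a known hidden layer, or for one neuron with known output weights as in [4], concern null sets of targets and do not conflict with Theorem 3. Note also that (6) allows a small initial error in every component of $s$, including any auxiliary parameters, as is usual in Lyapunov and H∞ analysis. Under this definition, which is stricter than the one just used, we do not determine whether the exceptional set can be nonempty.*

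## 4. Examples

**Standard activations.** The hyperbolic tangent, the logistic function, the error function, the Gaussian, the sine, SiLU and GELU are meromorphic and not rational, so they are transcendental. Softplus is transcendental because its derivative is, and the arctangent because its inverse is. Theorem 3 applies to all of them. Within the class (a)–(c), no choice of normalization, learning rates, recurrent gradient or additional parameters gives a finite gain for a non-null set of targets. By (17), the worst-case ratio of the L₂ norm of the error to the size $\delta$ of the initial mismatch is at least $\sqrt{c/\delta}$.

**An algebraic sigmoid.** The function $t/\sqrt{1+t^2}$ is odd and increasing, with the same limits and the same slope at zero as tanh. Nevertheless, Theorem 2 gives it a locally L₂-stable algorithm. Bounds on the values and the slope of an activation therefore cannot decide whether such an algorithm exists.

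**A rational activation.** Take $\phi(t)=t/(1+t^2)$, one hidden neuron, two inputs and one delay. With $\zeta=c_1+W_1x$, the network satisfies

$$(v_0-y)(1+\zeta^2)+V\zeta=0.$$

Algorithm (4) adapts the 20 coefficients of two quadratic polynomials in $x$, in place of the 6 weights. Since $\phi$ is bounded, $J$ can be chosen to contain all outputs of all targets in a compact set. Then (8) holds for every input sequence in a prescribed compact set and every initial state in $J$.

Theorem 1 also covers rational approximations of tanh, such as $t(15+t^2)/(15+6t^2)$. If the target uses tanh itself, the approximation error acts as a disturbance that need not have finite energy. This is consistent with Theorem 3.

## 5. Conclusion

For recurrent networks with biases, an analytic activation and at least two inputs, an error-driven algorithm can be locally L₂-stable for a non-null set of targets exactly when the activation is algebraic. For rational activations, an implicit form of N-LMS is stable on any prescribed compact sets. For tanh and the other transcendental activations, a finite-gain guarantee for all targets requires leaving the class of Section 2. An algorithm would need, for example, growing memory, filters that do not forget, or parameter updates at zero error.

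Two questions remain open. The first is the single-input network, where the agreement curves reduce to points and our proof does not apply. The second is whether algebraic activations that are not rational admit a global result like Theorem 1.
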